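\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\OO}{\mathcal O}
\newcommand{\ii}{\mathrm i}
\newcommand{\xx}{\bm x}
\newcommand{\TT}{\bm T}
\newcommand{\TANGO}{\texttt{TANGO}}
\newcommand{\ARMA}{\texttt{ARMA}}
\newcommand{\AR}{\texttt{AR}}
\newcommand{\MA}{\texttt{MA}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\Out}{Out}
\allowdisplaybreaks

\begin{document}
\title{\Large TANGO: Global Maximum Likelihood for ARMA Models in\\
Quasi-Polynomial Time, with Nearly Matching Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
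\maketitle

\begin{abstract}
We study the cost of globally maximizing the likelihood of an \ARMA$(p,q)$ model on an arbitrary series of length $n$. Earlier global methods are exponential in the order. We give a deterministic algorithm, \TANGO, that minimizes Whittle's criterion over all causal and invertible models to relative error $\eps$. With $r=p+q+2$, it makes a pass over the data that is nearly linear in $n$, followed by $\exp(\OO(\log^3(r/\eps)))$ operations. For polylogarithmic orders it finds the maximum log-likelihood to additive error one in time $n^{\OO(\log n\log\log n)}$. This is optimal up to powers of $\log\log n$ in the exponent. Under the exponential time hypothesis, time $n^{o(\log n/\log\log n)}$ does not suffice even for pure moving averages and additive error $n^{0.99}$, whether the Whittle, conditional or exact Gaussian likelihood is used. We also prove that exact maximization of the Whittle likelihood of a moving average is NP-hard. The algorithm is a dynamic program over the roots of the model. The lower bounds rest on series whose likelihood has a whole polytope of global maximizers.
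\end{abstract}

\section{Introduction}

Fitting an autoregressive (\AR) model by conditional maximum likelihood is a linear least-squares problem. Randomized numerical linear algebra (\texttt{RandNLA}) therefore offers a strong guarantee for it: on every input, a fast algorithm returns coefficients whose residual is within a factor $1+\eps$ of the best possible. Eshragh et al.\ developed the \texttt{LSAR} algorithm along these lines. They closed their paper by asking for a counterpart for \ARMA\ models, whose likelihood is nonlinear \cite{lsar}.

The \texttt{SALSA} and \texttt{LSARMA} algorithms \cite{salsa} were designed with that goal. \texttt{LSARMA} estimates the unobserved noise by a long autoregression and then solves a sketch of Durbin's regression \cite{durbin}. However, on a finite series the solution of that regression need not maximize the likelihood, even without sketching. This leaves the basic question open. Is there an efficient algorithm with a relative-error guarantee for the \ARMA\ likelihood itself?

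We show that at the accuracy needed to compare likelihoods, the problem is neither polynomial nor exponential, assuming the exponential time hypothesis (ETH). Quasi-polynomial time is sufficient and necessary. Our results are as follows:
\begin{itemize}
\item[(a)] Developing \TANGO\ (Tree Approximation with Nets for Global Optimization), which minimizes a general separable cost over stable polynomials in quasi-polynomial time.
\item[(b)] Applying \TANGO\ to maximize the Whittle likelihood of an \ARMA\ model with no assumption on the data or the roots, and the conditional likelihood among models of polynomial dynamic range.
\item[(c)] Proving that exact Whittle estimation is NP-hard, already for \MA\ models.
\item[(d)] Proving a lower bound under ETH that nearly matches (b) when the series is much longer than the order.
\end{itemize}

Section~\ref{sec:background} defines the likelihoods and reviews earlier work. Section~\ref{sec:tango} presents \TANGO, and Section~\ref{sec:arma} applies it to time series. Section~\ref{sec:lower} states the lower bounds. All proofs are in Appendix~\ref{sec:proofs}.

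\subsubsection*{Notation}
For functions on the unit circle, $\int$ is the mean value, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the corresponding inner product and norm. For vectors and matrices, $\|\cdot\|$ is the $\ell_2$ norm. The imaginary unit is $\ii$. We write $\cP_d(\rho)$ for the set of real polynomials $F(z)=\prod_{j=1}^d(1-w_jz)$ with all $|w_j|\le\rho$, and we put $\cP_d=\bigcup_{\rho<1}\cP_d(\rho)$. The $w_j$ are the \emph{reciprocal roots}, and $\log F$ is the sum of the principal logarithms of the factors.

\section{Background}\label{sec:background}

\subsection{\ARMA\ Models and Their Likelihoods}
A causal and invertible \ARMA$(p,q)$ model is given by $\phi\in\cP_p$, $\theta\in\cP_q$ and the equation $\phi(B)X_t=\theta(B)W_t$. Here $B$ is the backshift operator and $W_t$ is Gaussian white noise. The spectral density is proportional to $g=|\theta/\phi|^2$. Let $\TT$ be the $n\times n$ Toeplitz matrix with entries $\int gz^{k-j}$.

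Let $\xx=(x_1,\dots,x_n)^\top\ne0$ be the data, with $p+q\le n$, and put $X(z)=\sum_tx_tz^{t-1}$. The residuals $e_t$ are defined by $\phi X/\theta=\sum_{t\ge1}e_tz^{t-1}$. After the noise variance is optimized, each of the three standard log-likelihoods equals $-\frac n2\log S$ plus a function of $n$, where $S$ is one of
\[
S_W=\Big\|\frac{\phi X}{\theta}\Big\|^2=\sum_{t=1}^\infty e_t^2,\qquad
S_C=\sum_{t=1}^ne_t^2,\qquad
S_E=(\det\TT)^{1/n}\,\xx^\top\TT^{-1}\xx .
\]
These correspond to Whittle's likelihood in integral form \cite{whittle}, the likelihood conditional on zero presample values, and the exact Gaussian likelihood. A factor $e^\eps$ in $S$ is an additive error $n\eps/2$ in the log-likelihood.

\subsection{The Exponential Time Hypothesis}\label{sec:eth}
ETH asserts that 3-SAT cannot be solved in time subexponential in the number of variables. We use 1-in-3-SAT, in which exactly one of the three literals of each clause must be true. An instance has \emph{size} $m$ if it has $m$ variables and at most $m$ clauses. This problem is NP-hard by a linear-size reduction from 3-SAT \cite{schaefer}. By the sparsification lemma \cite{ipz}, ETH therefore implies that it has no $2^{o(m)}$-time algorithm.

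\subsection{Related Work}
Most scalable estimators replace the likelihood by a tractable criterion. Examples are the regressions in \cite{durbin,hr,salsa} and the regularized convex program of White et al.\ \cite{white}. Paulin and Elvira \cite{paulin} make each step of a local optimizer independent of $n$; their statistical bounds concern exact or approximate minimizers of the nonconvex loss. For a correctly specified model, \AA str\"om and S\"oderstr\"om \cite{astrom} showed that the limiting likelihood has no false local maxima. That result does not extend to arbitrary finite series.

The closest work on global optimization is algebraic. Vermeersch and De Moor \cite{vdm} obtain all stationary points of the least-squares criterion from a multiparameter eigenvalue problem, and Graf and Townsend \cite{graf} apply a contour method to that problem. Am\'endola and Riffo \cite{amendola} count the critical points of low-order likelihoods. To our knowledge, all earlier bounds for global optimization, including grid search, are exponential in $q$, and no hardness result for these likelihoods has been published. Rational approximation in the $H_\infty$ norm, a different problem, was recently shown to be NP-hard \cite{hinf}.

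Our algorithm combines several known ideas: multipole expansions \cite{fmm}, the small metric entropy of analytic functions \cite{kt}, dynamic programming on shifted dissections \cite{arora} with deterministic shifts \cite{chan}, and trimming of state spaces \cite{ik}. Compression of least-squares data by Carath\'eodory's theorem appears in \cite{mjf}, and shrinking the roots of a filter is standard in speech coding. Our lower bounds use the classical correspondence behind line spectral pairs \cite{itakura} and Clark measures \cite{clark}. Reductions of subexponential size were used for quasi-polynomial problems in \cite{py}.

\section{\TANGO: Theoretical Results}\label{sec:tango}

We solve the following problem. We are given \emph{nodes} $\zeta_i=e^{\ii\omega_i}$ with $\omega_i\in[0,\pi]$ for $i=1,\dots,M$. We are also given degrees $d_a\le r$ and radii $\rho_a\le1-\delta$ for $a=1,\dots,4$, where $r\ge2$. Finally, we are given costs $c_i:\mathbb C^4\to[0,\infty)$ that satisfy, for some $\Lambda\ge1$,
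\begin{equation}\label{eq:lip}
c_i(u)\le e^{\Lambda\|u-u'\|_\infty}c_i(u')\qquad\text{for all }u,u'.
\end{equation}
The task is to minimize
\begin{equation}\label{eq:cost}
\mathcal C=\sum_{i=1}^Mc_i\big(\log F_1(\zeta_i),\dots,\log F_4(\zeta_i)\big)
\qquad\text{over }F_a\in\cP_{d_a}(\rho_a).
\end{equation}
Running times count real operations, including elementary functions and evaluations of the $c_i$. For $0<\eps\le1/2$, set
\[
J=\lceil\log_2(8/\delta)\rceil,\qquad P=8r(J+1)+1,\qquad
\tau=\frac{\eps}{16r\Lambda(2MJ+1)(4r+1)} .
\]

\subsection{A Tree of Candidate Roots}
A \emph{factor} consists of a label $a$ and a polynomial, either $1-wz$ with $w$ real or $(1-wz)(1-\bar wz)$ with $\im w\ge0$, where $|w|\le\rho_a$. Its \emph{angle} is $\arg w\in[0,\pi]$, with $\arg0=0$, and its \emph{depth} is $1-|w|$. A \emph{configuration} $\nu$ is a multiset of at most $4r$ factors. Let $F_a$ be the product of its factors labeled $a$, and count a factor as having degree one or two according to its type. Then $\nu$ is \emph{feasible} if each $F_a$ has degree at most $d_a$. Its \emph{field} is $u_\nu(i)=(\log F_a(\zeta_i))_{a=1}^4$. Fields are additive in $\nu$, and we compare them in the maximum norm.

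For each label, each node $\zeta_i$ and each $0\le j\le J$, take a $\tau2^{-j}$-net of the allowed values of $w$ within distance $2^{1-j}$ of $\zeta_i$. Do this separately for linear and quadratic factors. This gives $\OO(MJ/\tau^2)$ \emph{candidates}.

\begin{definition}[Shifted Tree]\label{def:tree}
For an integer $0\le s<P/2$, start from $[-8s/P,\,8-8s/P)$ at level $0$. Repeatedly bisect every interval that contains some $\omega_i$, stopping at level $J$. A candidate is \emph{admissible} if, for each $\ell=8\cdot2^{-j}$ with $0\le j\le J$, its angle is at distance at least $\ell/(2P)$ from $-8s/P+\ell\mathbb Z$. It is \emph{owned} by the smallest tree interval that contains its angle and is at least as long as its depth.
\end{definition}

The tree has at most $2MJ+1$ intervals. For an interval $I$, we consider two sets of fields of configurations of admissible candidates:
\begin{itemize}
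\item $\Out(I)$ uses candidates owned by $I$ or its descendants, with the field restricted to the nodes outside $I$;
\item $\In(I)$ uses candidates not owned by a strict descendant of $I$, with the field restricted to the nodes in $I$.
\end{itemize}
There are exponentially many ways to place roots in $I$. The next theorem shows that few of them can be told apart from outside.

\begin{theorem}[Number of Distinguishable Fields]\label{thm:entropy}
Every $\tau$-separated subset of $\Out(I)$ or $\In(I)$ has at most $\exp(\OO(\log P\cdot\log^2(rJ/\tau)))$ elements.
\end{theorem}

\subsection{A Recursive Procedure for Global Optimization}

\begin{definition}[Trimming]\label{def:trim}
Let $\mathcal V_I$ be a $\tau$-separated $4r\tau$-net of $\In(I)$. To \emph{trim} a list of configurations at $I$, first delete its infeasible members. Choose a maximal $\tau$-separated subset of the fields of the remaining members, restricted to the nodes outside $I$. Group the members by their nearest chosen field and their four degrees. For each group and each $v\in\mathcal V_I$, keep one member that minimizes $\sum_{\omega_i\in I}c_i(u_\nu(i)+v(i))$.
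\end{definition}

\begin{algorithm}[h]
\caption{\TANGO}\label{alg:tango}
\begin{algorithmic}
\STATE \textbf{Input:} Nodes, costs, degrees and radii as in \eqref{eq:cost}, and an accuracy $\eps$.
\FOR{each shift $s$, and each interval $I$ of its tree, children first}
\STATE \emph{Step 1.} If $I$ is a leaf, let its list contain the empty configuration. Otherwise, let it contain all unions of one member from each child's list. Trim.
\STATE \emph{Step 2.} Repeat $4r$ times: enlarge the list by all extensions of its members by one admissible candidate owned by $I$, and trim.
\ENDFOR
\STATE \textbf{Output:} The cheapest configuration in the lists of the root intervals.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Relative Error of \TANGO]\label{thm:tango}
Algorithm~\ref{alg:tango} returns a feasible configuration of cost at most $e^\eps\min\mathcal C$. It takes $\exp(\OO(\log(rJ)\log^2(rJM\Lambda/\eps)))$ operations.
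\end{theorem}

\section{Application of \TANGO\ to \ARMA\ Likelihoods}\label{sec:arma}

From now on, $r=p+q+2$. Whittle's criterion has the form \eqref{eq:cost} once the integral is discretized. The number of nodes needed does not depend on $n$, even though the roots may approach the unit circle.

\begin{theorem}[Global Whittle Estimation]\label{thm:whittle}
For every series $\xx$, all orders $p,q$ and $0<\eps\le1/2$, a deterministic algorithm finds $\hat\phi\in\cP_p$ and $\hat\theta\in\cP_q$ with
\[
S_W(\hat\phi,\hat\theta)\le e^\eps\inf_{\phi\in\cP_p,\ \theta\in\cP_q}S_W(\phi,\theta).
\]
With $R=r\log(2n/\eps)$, its running time is
\[
\OO(n\log n)+n\,(r/\eps)^{\OO(1)}+\exp\big(\OO(\log R\cdot\log^2(R/\eps))\big).
\]
\end{theorem}

The conditional criterion is not separable, because it omits the residuals after time $n$. We make it separable by optimizing over one more polynomial, which cancels those residuals.

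\begin{theorem}[Global Conditional Estimation]\label{thm:css}
For every series $\xx$, all orders $p,q$, $0<\eps\le1/2$ and $\kappa\ge1$, a deterministic algorithm finds $\hat\phi\in\cP_p$ and $\hat\theta\in\cP_q$ with $S_C(\hat\phi,\hat\theta)\le e^\eps S_C(\phi,\theta)$ for every model satisfying $S_W(\phi,\theta)\le\kappa S_C(\phi,\theta)$. This includes every model with $\max g/\min g\le\kappa$. The running time is
\[
\exp\big(\OO(\log(r\log(2n\kappa/\eps))\cdot\log^2(n\kappa/\eps))\big).
\]
\end{theorem}

\begin{remark}[Computational Complexity]\label{rem:time}
The last term in Theorem~\ref{thm:whittle} is at most $n^{o(1)}+\exp(\OO(\log^3(r/\eps)))$. With $\eps=1/n$ and $\kappa=n^{\OO(1)}$, both theorems give additive error less than one in the log-likelihood, in time $n^{\OO(\log n\cdot\log(r\log n))}$. This is $n^{\OO(\log^2n)}$ for all orders, and $n^{\OO(\log n\log\log n)}$ for polylogarithmic orders.
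\end{remark}

\section{Lower Bounds for \MA\ Models}\label{sec:lower}

In this section $p=0$. The reductions start from series for which the best moving average is far from unique.

\begin{theorem}[A Polytope of Global Optima]\label{thm:polytope}
Let $X=\prod_j(1-\lambda_jz+z^2)$ with distinct $\lambda_j\in(-2,2)$, and let $q=\deg X-2$. Define
\[
\mathcal T=\Big\{t\ge0:\ \sum_jt_j=1,\ \sum_jt_j\lambda_j=0\Big\},\qquad
F_t(z)=\sum_j\frac{t_j(1-z^2)}{1-\lambda_jz+z^2}.
\]
For every $\theta\in\cP_q$, with $b(z)=z^{q+2}\theta(1/z)/\theta(z)$,
\begin{equation}\label{eq:square}
\|X/\theta\|^2=2+\|X/\theta-1-b\|^2 .
\end{equation}
For every $t\in\mathcal T$ with positive entries, $\theta_t=X(1+F_t)/2$ belongs to $\cP_q$ and attains the minimum value $2$.
\end{theorem}

A small perturbation of the data breaks this tie. We choose it so that the criterion on $\mathcal T$ becomes, up to a negligible error, a cubic polynomial that encodes a Boolean formula.

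\begin{theorem}[NP-Hardness]\label{thm:np}
Given a rational series $\xx$, an order $q$ and a rational $S_0$, it is NP-hard to decide whether $\inf_{\theta\in\cP_q}S_W\le S_0$.
\end{theorem}

The encoding needs only $\OO(\sqrt{m\log m})$ bits of accuracy for a formula of size $m$. This gives the following bound.

\begin{theorem}[Quasi-Polynomial Time Is Necessary]\label{thm:eth}
Assume ETH, and fix $\gamma\in(0,1)$ and $S\in\{S_W,S_C,S_E\}$. No algorithm with running time $n^{o(\log n/\log\log n)}$ can distinguish
\[
\inf_{\theta\in\cP_q}S\le S_0\qquad\text{from}\qquad\inf_{\theta\in\cP_q}S>(1+n^{-\gamma})S_0 .
\]
This holds even when $q$ and the bit lengths of $S_0$ and the $x_t$ are $(\log n)^{\OO(1)}$.
\end{theorem}

Each criterion can be evaluated at a rational model in polynomial time. Since $\gamma$ is arbitrary, the same lower bound applies to finding a model whose log-likelihood is within $n^{1-\gamma}$ of the supremum.

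\begin{remark}[Scope]
The lower bounds concern worst-case data. They do not exclude fast algorithms for samples from a correctly specified model. For $S_E$ we prove only the lower bound. For orders $n^{\Omega(1)}$, the exponents in Remark~\ref{rem:time} and Theorem~\ref{thm:eth} differ by a factor $\log n\log\log n$. We do not settle whether polynomial time suffices for constant $\eps$, and we make no claim that \TANGO\ is practical.
\end{remark}

\appendix
\section{Technical Lemmas and Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:entropy} (Number of Distinguishable Fields)}

\begin{lemma}\label{lem:dist}
Let $w$ have angle $\alpha\in[0,\pi]$ and depth $d$, and let $\zeta=e^{\ii\omega}$ with $\omega\in[0,\pi]$. Then $|1-w\zeta|\ge|1-\bar w\zeta|=|\zeta-w|$, and
\[
(d+|\omega-\alpha|)/8\le|\zeta-w|\le d+|\omega-\alpha| .
\]
\end{lemma}
\begin{proof}
The first claim holds because $\zeta$ and $w$ lie in the closed upper half-plane. For the second, use $|\zeta-w|^2=d^2+4|w|\sin^2((\omega-\alpha)/2)$. The upper bound is immediate. If $|w|\ge1/2$, this expression is at least $d^2+2(\omega-\alpha)^2/\pi^2$, which gives the lower bound. Otherwise $d>1/2$, and $d+|\omega-\alpha|\le8d\le8|\zeta-w|$.
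\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Let $\ell$ be the length of $I$ and $\eta=1/(2P)$. For a node, let $t$ be the distance from its angle to the nearer endpoint of $I$. Every node $\zeta$ and candidate $w$ that occur together in $\Out(I)$, or in $\In(I)$, satisfy
\begin{equation}\label{eq:sep}
|\zeta-w|\ge(t+\eta\ell)/8 .
\end{equation}
If exactly one of the two angles is in $I$, this follows from admissibility and Lemma~\ref{lem:dist}. Otherwise both angles are in $I$ and no strict descendant owns $w$. Either $I$ was bisected, or it has level $J$ and $\ell\le\delta$. In both cases $w$ has depth at least $\ell/2$, which gives \eqref{eq:sep}.

Cover the relevant nodes with $t\le7\ell$ by discs centered at such nodes, where a center with distance $t$ has radius $\varrho=(t+\eta\ell)/16$. A constant number of discs suffices for each dyadic range of $t+\eta\ell$, so $\OO(\log P)$ suffice in total. On the disc centered at $c$,
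\[
\log(1-w\zeta)=\log(1-wc)-\sum_{k\ge1}\frac1k\Big(\frac{w\varrho}{1-wc}\Big)^k\Big(\frac{\zeta-c}{\varrho}\Big)^k .
\]
The constant term is $\OO(J)$. By \eqref{eq:sep} and Lemma~\ref{lem:dist}, the $k$th coefficient has modulus at most $2^{-k}$. The same holds for $\bar w$.

Nodes with $t>7\ell$ occur only in $\Out(I)$. Choose a point $c$ of the circle with angle in $I\cap[0,\pi]$; if there is none, then $\Out(I)=\{0\}$. We have $|w-c|\le2\ell$ and $|1-c\zeta|\ge|1-\bar c\zeta|\ge4\ell$. Hence
\[
\log(1-w\zeta)=\log(1-c\zeta)-\sum_{k\ge1}\frac1k\Big(\frac{w-c}{4\ell}\Big)^k\Big(\frac{4\ell\zeta}{1-c\zeta}\Big)^k ,
\]
again with coefficients at most $2^{-k}$. The same holds for $\bar w$ and $\bar c$.

A field is a sum of at most $8r$ such logarithms. On each of the $\OO(\log P)$ pieces, the basis functions with $k\ge1$ are bounded by one and do not depend on $w$. Each coordinate of the field is therefore determined to accuracy $\tau/3$ by $\OO(\log(r/\tau))$ coefficients of $\OO(\log(rJ/\tau))$ bits each. On the last piece we also record two integers, the multiplicities of $\log(1-c\zeta)$ and $\log(1-\bar c\zeta)$. Two $\tau$-separated fields have different descriptions.
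\end{proof}

\subsection{Proof of Theorem~\ref{thm:tango} (Relative Error of \TANGO)}

\begin{lemma}\label{lem:exchange}
Let $\nu+\nu'$ be a feasible configuration of admissible candidates. Suppose $\nu$ belongs to a list that is being trimmed at $I$, and no factor of $\nu'$ is owned by a strict descendant of $I$. Then some retained $\hat\nu$ makes $\hat\nu+\nu'$ feasible, with $\mathcal C(\hat\nu+\nu')\le e^{8r\Lambda\tau}\mathcal C(\nu+\nu')$.
\end{lemma}
\begin{proof}
Choose $v\in\mathcal V_I$ within $4r\tau$ of $u_{\nu'}$ on $I$. Let $\hat\nu$ be the member of the group of $\nu$ that is kept for $v$. The degrees are unchanged. Outside $I$ the field changes by at most $2\tau$, so each cost there grows by a factor at most $e^{2\Lambda\tau}$. Summing over the nodes in $I$, \eqref{eq:lip} and the choice of $\hat\nu$ give
\[
\sum c_i(u_{\hat\nu}+u_{\nu'})\le e^{4r\Lambda\tau}\sum c_i(u_{\hat\nu}+v)
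\le e^{4r\Lambda\tau}\sum c_i(u_\nu+v)\le e^{8r\Lambda\tau}\sum c_i(u_\nu+u_{\nu'}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tango}]
\emph{Rounding.} Take an optimal configuration. Each of its points $w$ is at distance between $\delta$ and $2$ from the set of nodes. It can therefore be moved to a candidate by at most $\tau$ times that distance. By Lemma~\ref{lem:dist}, each logarithm changes by at most $2\tau$. The cost grows by a factor at most $e^{2r\Lambda\tau}\le e^{\eps/2}$.

\emph{Shifting.} A factor of angle $\alpha$ violates admissibility at level $j$ only if $2^j(\alpha/8+s/P)$ is at distance less than $1/(2P)$ from $\mathbb Z$. Since $P$ is odd, this holds for at most one shift. There are $4r(J+1)+1$ shifts, so for one of them the whole rounded configuration is admissible. Fix that shift.

\emph{Trimming.} Follow the algorithm while maintaining a feasible configuration, initially the rounded one. The invariant is that its part in each maximal finished subtree belongs to the list of that subtree. In Step~1, the union of the parts in the two children enters the list of $I$. In Step~2, the factors owned by $I$ are absorbed one at a time. At each trimming, apply Lemma~\ref{lem:exchange} with $\nu$ equal to the part absorbed so far. This leaves all other subtrees unchanged. There are at most $(2MJ+1)(4r+1)$ trimmings, so the total loss is at most $e^{\eps/2}$. The final configuration is in the list of the root.

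\emph{Time.} To compute $\mathcal V_I$, start from $\{0\}$. Repeat $4r$ times: include all sums of a current field and the field of one permitted candidate, then pass to a maximal $\tau$-separated subset. Each round adds at most $\tau$ to the covering error. Let $K$ be the bound in Theorem~\ref{thm:entropy}. These separated sets have at most $K$ elements, and a trimmed list has at most $(r+1)^4K^2$. The running time is thus polynomial in $K$, $M$, $r$, $J$ and $1/\tau$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:whittle} and \ref{thm:css} (Global Estimation)}

It suffices to obtain factors $e^{\OO(\eps)}$ and then rescale $\eps$.

\begin{lemma}\label{lem:fir}
Let $\rho=e^{-\eps/r}$ and $L=r\lceil(r/\eps)\log(4r/\eps)\rceil$.
\begin{itemize}
\item[(i)] If $\theta\in\cP_q$, then $\theta(\rho z)\in\cP_q(\rho)$, and $|\theta(\rho z)|^2\ge e^{-\eps}|\theta(z)|^2$ on the circle.
\item[(ii)] If $\theta\in\cP_q(\rho)$, some real polynomial $\Pi$ of degree at most $L$ satisfies $e^{-\eps}\le|\Pi\theta|^2\le e^\eps$ on the circle.
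\item[(iii)] If $\theta\in\cP_q(\rho)$, $|w|\le1$ and $Y$ is a polynomial, then
\[
\|Y/\theta\|\le2(\deg Y+L+1)\,\|(1-wz)Y/\theta\| .
\]
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) follows from $|1-\rho w|^2-\rho|1-w|^2=(1-\rho)(1-\rho|w|^2)\ge0$ for $|w|\le1$. For (ii), take $\Pi=\prod_j(1-(w_jz)^{L/r})/(1-w_jz)$ and note that $|w_j|^{L/r}\le\eps/(4r)$. For (iii), a polynomial $Z$ of degree $d$ is a truncation of $(1-wz)Z\sum_{k=0}^d(wz)^k$. Hence $\|Z\|\le(d+1)\|(1-wz)Z\|$. Apply this to $Z=Y\Pi$ and use $e^\eps\le2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:whittle}]
By Lemma~\ref{lem:fir}(i), restricting $\theta$ to $\cP_q(\rho)$ loses a factor $e^\eps$. Put $\delta=\eps/(r(n+r+L+1))$, and multiply the reciprocal roots of $\phi$ by $1-\delta$, one at a time. By (iii), each step changes $\phi X/\theta$ by at most $2\eps/r$ times its norm. Restricting $\phi$ to $\cP_p(1-\delta)$ therefore loses a further factor $e^{\OO(\eps)}$.

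Let $N$ be the least power of two that is at least $n+2r+L$. Averaging over the angles $\pi(j-\frac12)/N$, $j=1,\dots,N$, integrates every even trigonometric polynomial of degree less than $2N$ exactly. Compute the weights $W_j=|X(\zeta_j)|^2/N$ at these nodes by the fast Fourier transform.

Next, reduce the number of positive weights to $M\le p+L+1$ while preserving $\sum_jW_j\cos(k\omega_j)$ for $0\le k\le p+L$. To do so, repeatedly take $p+L+2$ positive weights and move them along a null vector of these constraints until one vanishes. This takes $\OO(N(p+L)^3)$ operations.

The new weights satisfy $\sum_iW_i|\phi\Pi|^2(\zeta_i)=\|\phi\Pi X\|^2$. By (ii), $\sum_iW_i|\phi/\theta|^2(\zeta_i)$ is within a factor $e^{2\eps}$ of $S_W$ for every restricted model. Apply Theorem~\ref{thm:tango} with $F_1=\phi$, $F_2=\theta$, $d_3=d_4=0$ and $c_i(u)=W_ie^{2\re(u_1-u_2)}$. Here $\Lambda=4$, $M=(r/\eps)^{\OO(1)}$ and $J=\OO(\log(2n/\eps))$.
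\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:css}]
The polynomial $X$ is a truncation of $(\theta/\phi)\sum_{t\le n}e_tz^{t-1}$. Thus $S_C\ge\|\xx\|^2/\max g$, while $S_W\le\|\xx\|^2/\min g$. This proves the claim about $\max g/\min g$.

Let $\mu=\eps/\kappa$. For a real polynomial $Y$, define
\[
A=\phi X/\theta,\qquad B=z^nY/\theta,\qquad\Phi=\|A+B\|^2+\mu\|A\|^2 .
\]
Adding $B$ does not change the first $n$ coefficients of $A$, so $\Phi\ge S_C$. The polynomial $\theta\sum_{t\le n}e_tz^{t-1}-\phi X$ has the form $z^nY$ with $\deg Y<r$. For this $Y$ we have $\Phi=S_C+\mu S_W$, which is at most $(1+\eps)S_C$ for the models in question. It is therefore enough to minimize $\Phi$ approximately. Note that
\begin{equation}\label{eq:AB}
\|A\|\le\sqrt{\Phi/\mu},\qquad\|B\|\le2\sqrt{\Phi/\mu}.
\end{equation}

Restrict $\theta$ to $\cP_q(\rho)$ by Lemma~\ref{lem:fir}(i). Write $Y=c\,z^sF_3(z)F_4(1/z)$, where $c$ is real, $\deg F_4\le s\le r$, and $F_3,F_4$ are real polynomials with constant term one and reciprocal roots in the closed unit disc. Put $\delta=\eps\sqrt\mu/(r(n+r+L+1))$. Multiply the reciprocal roots of $\phi$, $F_3$ and $F_4$ by $1-\delta$. By Lemma~\ref{lem:fir}(iii) and the identity $|z-w|=|1-\bar wz|$ on the circle, $A$ and $B$ change by $\OO(\eps\sqrt\mu)$ times their norms. By \eqref{eq:AB}, $\Phi$ changes by a factor $1+\OO(\eps)$.

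Now choose $c$ optimally, so that $\|B\|\le\|A\|$. If $\|B\|<\eps\sqrt\mu\|A\|$, replace $c$ by zero. Otherwise $|c|/\|\xx\|$ lies between $e^{-\OO(rJ)}$ and $e^{\OO(rJ)}$, because all four polynomials have modulus in $[\delta^r,2^r]$ on the circle. In that case, round this ratio to a power of $1+\eps\sqrt\mu$. Either change loses a factor $1+\OO(\eps)$. There remain $(n\kappa/\eps)^{\OO(1)}$ pairs $(c,s)$, which we enumerate.

For each pair, use all $N$ nodes from the previous proof, with costs $c_i=(|A+B|^2+\mu|A|^2)/N$ and
\[
A=X(\zeta_i)e^{u_1-u_2},\qquad B=c\,\zeta_i^{n+s}e^{u_3+\bar u_4-u_2}.
\]
By Lemma~\ref{lem:fir}(ii), the total cost is within a factor $e^{2\eps}$ of $\Phi$. The pointwise form of \eqref{eq:AB} shows that the derivative of $\sqrt{c_i}$ in any direction of maximum norm one is at most $10\sqrt{c_i/\mu}$ in absolute value. Hence \eqref{eq:lip} holds with $\Lambda=20/\sqrt\mu$. Apply Theorem~\ref{thm:tango} with degrees $(p,q,r,s)$, and keep the best result over all pairs.
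\end{proof}

\subsection{Proof of Theorem~\ref{thm:polytope} (A Polytope of Global Optima)}

\begin{proof}
The function $b$ is analytic on the closed disc, has modulus one on the circle and vanishes at zero. Thus $1$ and $b$ are orthonormal. We have $\langle X/\theta,1\rangle=X(0)/\theta(0)=1$. On the circle, $X=z^{q+2}\bar X$ and $b=z^{q+2}\bar\theta/\theta$. Hence $\langle X/\theta,b\rangle=\int\bar X/\bar\theta=1$. This proves \eqref{eq:square}.

Write $\lambda_j=\zeta_j+\bar\zeta_j$ with $|\zeta_j|=1$. Then
\begin{equation}\label{eq:herglotz}
F_t(z)=\sum_j\frac{t_j}2\Big(\frac{\zeta_j+z}{\zeta_j-z}+\frac{\bar\zeta_j+z}{\bar\zeta_j-z}\Big).
\end{equation}
So $F_t(0)=1$, $\re F_t>0$ in the disc, and $\re F_t=0$ on the circle away from the poles. The two equations defining $\mathcal T$ give $1+F_t=\OO(z^{-2})$ at infinity. Therefore $\theta_t$ is a real polynomial of degree at most $q$ with $\theta_t(0)=1$. It does not vanish at the zeros of $X$ because $t_j>0$. It does not vanish elsewhere in the closed disc because $\re(1+F_t)\ge1$. Finally, $X/\theta_t=1+(1-F_t)/(1+F_t)$. The second term vanishes at zero and has modulus one on the circle, so $\|X/\theta_t\|^2=2$.
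\end{proof}

\subsection{Proof of Theorems~\ref{thm:np} and \ref{thm:eth} (Lower Bounds)}

Fix an instance of 1-in-3-SAT of large size $m$, and put
\[
k=\big\lceil\sqrt{m/\log m}\big\rceil,\qquad H=2^{\sqrt{m\log m}} .
\]
Both $m^k$ and $2^{m/k}$ are $H^{\OO(1)}$. Lemmas~\ref{lem:rigid} and \ref{lem:cubic} encode the instance in a cubic polynomial of a special form. Lemmas~\ref{lem:probe}--\ref{lem:gap} realize that polynomial as a likelihood. The parameters $\delta$, $\tau$ and $N$ are chosen afresh in this subsection.

A \emph{spin system} consists of distinct real positions $\lambda_i$ and complex numbers $Y_i=y_i+\ii y_i'$. The energy of a sign vector $s$ is
\[
E(s)=\sum_{i\ne j}C_{ij}s_is_j,\qquad
C_{ij}=\frac{\im(\bar Y_iY_j)}{\lambda_i-\lambda_j}=\frac{y_iy_j'-y_i'y_j}{\lambda_i-\lambda_j}.
\]
These couplings cannot be prescribed freely. To get around this, we first build a group of spins that flips as a unit and has many vanishing moments.

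\begin{lemma}[Rigid Block]\label{lem:rigid}
In time $k^{\OO(1)}$ one can construct a rational spin system with the following properties. It has at least $k$ sites. The number of sites and all of $|\lambda_i|$, $|Y_i|$ and $|\lambda_i-\lambda_j|^{-1}$ are $k^{\OO(1)}$. Moreover,
\begin{itemize}
\item[(i)] $\sum_iY_if(\lambda_i)=0$ for every polynomial $f$ of degree less than $k$;
\item[(ii)] $E(s)\ge E(\bm1)+1$ whenever $s\ne\pm\bm1$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $K=700k^3$. Let $f$ be a real polynomial of degree less than $k$ with maximum modulus one on $[0,K-1]$. By summation by parts, the real and imaginary parts of $\sum_{j=0}^{K-1}(-\ii)^jf(j)$ are at most $2k$ in absolute value. Markov's inequality gives $|f'|\le2k^2/(K-1)$. Hence $|f|\ge1/2$ on an interval of length $(K-1)/(4k^2)$, and $\sum_j|f(j)|\ge80k$. By the Hahn--Banach theorem, applied to the real and imaginary parts, there are numbers $d_j$ with
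\[
|d_j-(-\ii)^j|\le\tfrac1{20},\qquad\sum_{j=0}^{K-1}d_jf(j)=0\quad\text{whenever }\deg f<k .
\]
A linear program finds rational ones.

Put $c_{-1}=(-1+\ii)/2$, $c_0=-\ii$ and $c_1=(1+\ii)/2$, so that $\sum c_a=0$ and $\sum ac_a=1$. Let $h$ be a small rational constant times $K^{-2}$. The $j$th \emph{triple} has sites at $j+ah$ with $Y=c_ad_j/h$, for $a=-1,0,1$. Since $\sum_ac_af(j+ah)$ is a polynomial in $j$ of degree less than $k$, property (i) holds.

Within triple $j$, the two adjacent couplings equal $-|d_j|^2/(2h^3)$, and the outer one equals $|d_j|^2/(4h^3)$. If its spins disagree, flipping the minority spin lowers the internal energy by at least $|d_j|^2/h^3$. The rest of the energy changes by $\OO(K/h^2)$. So $E$ falls by at least one, and it suffices to prove (ii) when each triple has a common spin $\sigma_j$.

By Taylor expansion, the nine couplings between triples $j$ and $l$ sum to
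\[
-\frac{2\im(\bar d_jd_l)}{(j-l)^3}+\OO(h).
\]
We have $\im(\bar d_jd_{j+1})\le-0.8975$ and $|d_jd_l|\le1.1025$. Suppose $\sigma$ changes sign $w\ge1$ times. At most $tw$ pairs at distance $t$ disagree. Hence
\[
E(s)-E(\bm1)\ge8w\Big(0.8975-1.1025\sum_{t\ge2}t^{-2}\Big)-\OO(hK^2)\ge1.49-\OO(hK^2)\ge1.\qedhere
\]
\end{proof}

\begin{lemma}[Cubic Program]\label{lem:cubic}
In time $m^{\OO(1)}$ one can compute rationals $\lambda_1,\dots,\lambda_N\in[\frac12,1]$ with separation $m^{-\OO(1)}$, a rational $G_0$, and a polynomial
\[
G(v)=\sum_j(Av_j^3+B_jv_j^2+C_jv_j)+\sum_{i\ne j}\frac{\alpha_i-\alpha_j}{\lambda_i-\lambda_j}v_iv_j ,
\]
where $A,B_j,C_j,\alpha_j$ are rationals of modulus at most $H^{\OO(1)}$, such that the following holds. If the instance is satisfiable, then $G(v)\le G_0$ for some $v\ge0$ with $\sum v_j\le1/3$. Otherwise $G\ge G_0+1/4$ on $[0,1]^N$.
\end{lemma}
\begin{proof}
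\emph{Equations.} Encode the variables by $\sigma\in\{\pm1\}^m$. A clause becomes an equation $\pm\sigma_a\pm\sigma_b\pm\sigma_c+1=0$, whose left side lies in $\{-2,0,2,4\}$. Combine groups of $\lceil m/k\rceil$ clauses with weights $1,8,8^2,\dots$. Such a sum vanishes only if all its terms do. We obtain an equivalent system $\sum_ua_{lu}\sigma_u=b_l$, for $l=1,\dots,k$, with integer coefficients of modulus at most $H^{\OO(1)}$.

\emph{Blocks.} Let $(\lambda_i^0,Y_i^0)$ be the system of Lemma~\ref{lem:rigid}, with energy $E^0$. Take one copy for each variable $u$, placed at
\[
\lambda_i=o_u+\beta\lambda_i^0,\qquad o_u=\frac12+\frac u{2m+2}.
\]
Here $\beta=m^{-C}$ for a large integer constant $C$. Put $\xi_l=l+1$ and $Z(\lambda)=\prod_{l=1}^k(\lambda-\xi_l)$. On copy $u$, define
\[
y_i=\frac{Z(\lambda_i)}{Z(o_u)}\re Y_i^0+\Delta_i .
\]
By Lemma~\ref{lem:rigid}(i), the first term contributes nothing to the sum of $y_i/(\lambda_i-\xi_l)$ over the copy. Choose the $\Delta_i$, supported on $k$ sites of each copy, so that
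\[
\Omega\sum_{i\text{ in copy }u}\frac{y_i}{\lambda_i-\xi_l}=a_{lu}\qquad(l=1,\dots,k).
\]
This is a $k\times k$ Cauchy system. By Cauchy's determinant formula, the entries of its inverse are at most $m^{\OO(k)}$. Thus some integer $\Omega=H^{\OO(1)}$ ensures $|\Delta_i|\le\beta$.

\emph{Energy.} Set
\[
y_i'=\beta\im Y_i^0+\Omega^2y_i\sum_l\frac1{\lambda_i-\xi_l},\qquad
U_l(s)=\Omega\sum_i\frac{s_iy_i}{\lambda_i-\xi_l}.
\]
The second term of $y'$ contributes $\Omega^2y_iy_j\sum_l(\lambda_i-\xi_l)^{-1}(\lambda_j-\xi_l)^{-1}$ to $C_{ij}$. Its contribution to $E$ is therefore $\sum_lU_l^2$ plus a constant. The first term reproduces the couplings of $E^0$ within each copy and gives zero between copies, up to errors $\beta m^{\OO(1)}$. The exponent here does not depend on $C$. Hence, for large $C$ and a computable constant $E_0$,
\[
E(s)-2\sum_lb_lU_l(s)=E_0+\sum_l(U_l(s)-b_l)^2+\sum_u\big(E^0(s^u)-E^0(\bm1)\big)\pm\frac18,
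\]
where $s^u$ is the restriction of $s$ to copy $u$. If $s^u=\sigma_u\bm1$ for all $u$, then the last sum is zero and $U_l=\sum_ua_{lu}\sigma_u$. Otherwise the last sum is at least one.

Keeping $y'$ and the linear term fixed, perturb the $y_i$ so that all $|y_i|\ge H^{-\OO(1)}$ and $E$ changes by at most $1/8$. The minimum of the left side is now at most $E_0+1/4$ for a satisfiable instance. It is at least $E_0+3/4$ otherwise.

\emph{Relaxation.} Let $T=6\sum_i|y_i|$, and substitute $v_i=(|y_i|+s_iy_i)/T$. Then $v_i\in\{0,a_i\}$ with $a_i=2|y_i|/T$, and $\sum v_i\le1/3$. With $\alpha_i=-T^2y_i'/y_i$, our objective becomes the last sum in $G$ plus an affine function of $v$. On $[0,1]^N$, its modulus and Lipschitz constant are at most $H^{\OO(1)}$.

Add the penalty $A\sum_iv_i(v_i-a_i)^2$. It is at least $Ad^3$ if some $v_i$ is at distance $d$ from $\{0,a_i\}$. For a large $A=H^{\OO(1)}$, the minimum over $[0,1]^N$ is therefore within $1/4$ of the discrete minimum. Dropping the constant term gives $G$ and $G_0$.
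\end{proof}

We apply Theorem~\ref{thm:polytope} to $\lambda_1,\dots,\lambda_N$ and two more positions, $\lambda_0=0$ and $\lambda_-=-\delta$, with $0<\delta\le1/4$. Thus $q=2N+2$. The constraint $\sum t_j\lambda_j=0$ forces $t_1,\dots,t_N$ to be $\OO(\delta)$. In the coordinates $v_j=t_j\lambda_j^2/\delta$, for $1\le j\le N$, the polytope $\mathcal T$ is
\[
\Big\{v\ge0:\ \sum_j\frac{\lambda_j+\delta}{\lambda_j^2}v_j\le1\Big\},\qquad\text{with }t_-=\sum_j\frac{v_j}{\lambda_j}.
\]
It contains $\{v\ge0:\sum v_j\le1/3\}$ and is contained in $[0,1]^N$. Put $R_t=2/(1+F_t)$, which equals $X/\theta_t$ when $t$ is positive.

\begin{lemma}[Realizing the Cubic]\label{lem:probe}
In time $m^{\OO(1)}$ one can compute a rational $\delta\ge H^{-\OO(1)}$ and a rational polynomial $V$ with $V(0)=0$, degree at most $D=m^{\OO(1)}$ and coefficients at most $H^{\OO(1)}$, such that
\[
|\langle R_t,V\rangle-\delta^3G(v)|\le\delta^3/100\qquad\text{for all }t\in\mathcal T .
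\]
\end{lemma}
\begin{proof}
\emph{Expansion.} Let $\lambda=z+1/z$, $\chi=(z^2-1)/(2\lambda)$ and $U=\sum_{j=1}^Nv_j/(\lambda-\lambda_j)$. Insert the identity
\[
\frac1{\lambda-a}=\frac1\lambda+\frac a{\lambda^2}+\frac{a^2}{\lambda^2(\lambda-a)}
\]
into $F_t=(1/z-z)\sum t_j/(\lambda-\lambda_j)$, and use the equations of $\mathcal T$. This gives
\[
R_t=\frac{1+z^2}{1-\chi\big(\delta U+\delta^2t_-/(\lambda+\delta)\big)}
=1+z^2+\delta\Psi_1+\delta^2\Psi_2+\delta^3\Psi_3+\text{remainder},
\]
where
\begin{align*}
\Psi_1&=(1+z^2)\chi U,\\
\Psi_2&=(1+z^2)(\chi^2U^2+\chi t_-/\lambda),\\
\Psi_3&=(1+z^2)(\chi^3U^3+2\chi^2Ut_-/\lambda-\chi t_-/\lambda^2).
\end{align*}
On $|z|=1-1/D$, the functions $\chi$, $U$, $1/\lambda$ and $1/(\lambda+\delta)$ are bounded by $(ND)^{\OO(1)}$. Let $\delta$ be below a suitable negative power of $ND$. By Cauchy's estimate, the Taylor coefficients of the remainder up to order $D$ are at most $\delta^4(ND)^{\OO(1)}$.

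\emph{Functionals.} Call $\zeta_j$ and $\bar\zeta_j$, for $1\le j\le N$, the \emph{active poles}. Let $f_{d,j,a}=(1+z^2)\chi^d/(\lambda-\lambda_j)^a$. We choose real linear functionals $\cL_1,\cL_2,\cL_3$ of the principal parts at the active poles such that
\begin{gather*}
\cL_1f_{1,j,1}=C_j,\qquad\cL_3f_{3,j,3}=A,\\
\cL_2f_{1,j,1}=0,\qquad\cL_2f_{2,j,1}=\alpha_j,\qquad\cL_2f_{2,j,2}=B_j,
\end{gather*}
and such that $\cL_3$ involves only the coefficients of third-order poles. The conditions for different $j$ are independent of each other. At $\zeta_j=e^{\ii\omega}$ with $0<\omega<\pi$, the function $f_{d,j,a}$ has a pole of order exactly $a$. Its principal part has bounded coefficients, and the leading one is bounded away from zero. The residues of $f_{2,j,1}$ and $f_{1,j,1}$ have ratio $\chi(\zeta_j)$, whose imaginary part is $\frac12\sin\omega\ge\sqrt3/4$. These residues are therefore uniformly independent over $\mathbb R$. So the functionals exist, with weights at most $H^{\OO(1)}$. Using partial fractions with denominators $(1-\lambda_jz+z^2)^a$, we may take them rational.

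We have
\[
U^2=\sum_j\frac{v_j^2}{(\lambda-\lambda_j)^2}
+\sum_{i\ne j}\frac{v_iv_j}{\lambda_i-\lambda_j}\Big(\frac1{\lambda-\lambda_i}-\frac1{\lambda-\lambda_j}\Big).
\]
The terms containing $t_-$ have no active poles in $\Psi_2$, and only simple ones in $\Psi_3$. Hence $\cL_a\Psi_d=0$ for $a>d$, and $\sum_d\cL_d\Psi_d=G(v)$. With $\cL=\cL_3+\delta\cL_2+\delta^2\cL_1$, we obtain
\[
\cL(1+z^2+\delta\Psi_1+\delta^2\Psi_2+\delta^3\Psi_3)=\delta^3G(v)\pm\delta^4H^{\OO(1)}.
\]

\emph{A polynomial representing $\cL$.} Let $\mathcal R$ be the space of real rational functions with polynomial part of degree at most two, whose finite poles have order at most three and lie among the active poles and $\pm\ii$. It contains $1+z^2$ and the $\Psi_d$. For $3\le l\le D$, the $l$th Taylor coefficient of $f\in\mathcal R$ is a combination of the sequences $(l/D)^a\zeta^{-l}$, where $\zeta$ is one of these poles and $0\le a\le2$.

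Divide the Gram matrix of these sequences by $D$. Entries with the same pole are $1/(a+a'+1)+\OO(1/D)$. By summation by parts, the other entries are $\OO(1/(D|\zeta-\zeta'|))$. For a large $D=m^{\OO(1)}$, the smallest eigenvalue is thus bounded below by a positive constant. So the coefficients of the principal parts of $f$ are bounded by a constant times the Euclidean norm of these Taylor coefficients.

It follows that $\cL f=\langle f,V\rangle$ on $\mathcal R$ for some real $V=\sum_{l=3}^DV_lz^l$ with $\|V\|\le H^{\OO(1)}$. We compute $V$ as the minimum-norm solution of a rational linear system. None of the exponents above depends on $\delta$. The total error is at most $\delta^4H^{\OO(1)}$, and we choose $\delta$ accordingly.
\end{proof}

\begin{lemma}[Stability]\label{lem:stable}
There is $Q=H^{\OO(1)}$ such that the following holds for $0<h\le Q^{-4}$. If $\theta\in\cP_q$ and $\|X/\theta\|^2\le2+h^5$, then some $t\in\mathcal T$ satisfies $|\langle X/\theta-R_t,V\rangle|\le Q\sqrt h$.
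\end{lemma}
\begin{proof}
Below, $Q$ denotes quantities $H^{\OO(1)}$ that do not depend on $h$. The zeros $\zeta$ of $X$ are $1/Q$-separated. Let $F=2\theta/X-1$. Then $F(0)=1$, and $F+1=\OO(z^{-2})$ at infinity. By partial fractions,
\[
F(z)=\sum_\zeta c_\zeta\frac{\zeta+z}{\zeta-z},\qquad
\sum_\zeta c_\zeta=1,\qquad\sum_\zeta c_\zeta\zeta=0,\qquad c_{\bar\zeta}=\bar c_\zeta .
\]
By \eqref{eq:square}, $X/\theta=1+b+e$, where $e$ is analytic and $\|e\|^2\le h^5$. For $|z|\le1-h$ we have $|e(z)|\le\|e\|/\sqrt{1-|z|^2}\le h^2$. Schwarz's lemma gives $|1+b(z)|\ge h$. Hence $F+1=2/(1+b+e)$ is within $4$ of $2/(1+b)$, whose real part is at least one. Thus $\re F\ge-4$ on $|z|\le1-h$.

Apply this at $z=\zeta(1-\sqrt h\,e^{\ii\psi})$ with $\cos\psi\ge2\sqrt h$. These points satisfy $|z|\le1-h$. With $c^*=\max|c_\zeta|\ge1/(2N+4)$, we obtain
\[
\re(c_\zeta e^{-\ii\psi})\ge-Q\sqrt h\,c^*.
\]
Taking $\psi=0$ and the two extreme values of $\psi$ shows that $c_\zeta$ is within $Q\sqrt h\,c^*$ of $[0,\infty)$. Since $\sum c_\zeta=1$, it follows that $c^*\le2$.

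The numbers $t_j=\max\{0,2\re c_{\zeta_j}\}$ therefore satisfy the two equations of $\mathcal T$ up to $Q\sqrt h$. Scale $t_1,\dots,t_N$ down, if necessary, to ensure $\sum_{j=1}^Nt_j(\lambda_j+\delta)\le\delta$. Then solve the two equations for $t_-$ and $t_0$. This moves $t$ by at most $Q\sqrt h$ and puts it in $\mathcal T$.

By \eqref{eq:herglotz}, $|F-F_t|\le Q\sqrt h$ on $|z|=1-1/D$. Since $|1+F_t|\ge1$, also $|X/\theta-R_t|\le Q\sqrt h$ there. Cauchy's estimate for the first $D$ Taylor coefficients completes the proof.
\end{proof}

\begin{lemma}[Gap]\label{lem:gap}
In time $m^{\OO(1)}$ one can compute a rational series of length $m^{\OO(1)}$, an order $q$, and rationals $S_0>0$ and $\eps_0\ge H^{-\OO(1)}$ with the following property. If the instance is satisfiable, then $\inf_\theta S_W\le S_0$. Otherwise $\inf_\theta S_W\ge(1+\eps_0)S_0$.
\end{lemma}
\begin{proof}
Let $\Gamma=1+\sum_l|V_l|$. For a small rational $h$, put $\tau=h^5/(10\Gamma)$. The series is the coefficient sequence of $X(1+\tau V)$, so
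\[
S_W(\theta)=\int|X/\theta|^2\,|1+\tau V|^2 .
\]
Let $\mu=\min_{t\in\mathcal T}\langle R_t,V\rangle$. Since $|R_t-1|\le1$ and $V(0)=0$, we have $|\mu|\le\Gamma$.

If $\|X/\theta\|^2>2+h^5$, then
\[
S_W\ge(2+h^5)(1-h^5/10)^2\ge2+h^5/2\ge2+2\tau\mu .
\]
Otherwise $X/\theta=1+b+e$ with $\|e\|\le h^{5/2}$. Then $|X/\theta|^2$ is within $\OO(h^{5/2})$ of $2+2\re b$ in $L^1$. Using $\int\re V=0$ and $\int\re b\,\re V=\frac12\langle b,V\rangle$, we get
\[
S_W=2+\|e\|^2+2\tau\langle X/\theta,V\rangle+\OO(\tau\Gamma h^{5/2}).
\]
Lemma~\ref{lem:stable} bounds this from below. For $\theta=\theta_t$ we have $e=0$ and $X/\theta=R_t$, and the positive vectors $t$ are dense in $\mathcal T$. Hence
\[
\inf_\theta S_W=2+2\tau\big(\mu\pm H^{\OO(1)}\sqrt h\big).
\]
Choose $h=H^{-\OO(1)}$ so that the error in parentheses is at most $\delta^3/100$. By Lemma~\ref{lem:probe},
\[
\inf_\theta S_W=2+2\tau\delta^3\Big(\min_{\mathcal T}G\pm\frac1{50}\Big).
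\]
Lemma~\ref{lem:cubic} gives the claim with $S_0=2+2\tau\delta^3(G_0+1/50)$ and $\eps_0=\tau\delta^3/10$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Lemma~\ref{lem:gap} is a polynomial-time reduction from 1-in-3-SAT.
\end{proof}

\begin{lemma}[Padding]\label{lem:pad}
Let $p=0$, and let $L$ be as in Lemma~\ref{lem:fir}. If a series of length $n$ begins and ends with at least $L$ zeros, then for $S\in\{S_C,S_E\}$,
\[
e^{-3\eps}\inf S_W\le\inf S\le e^{\OO(q^2\log n/n)}\inf S_W .
\]
\end{lemma}
\begin{proof}
Write $\TT=\bm A\bm A^\top+\bm B\bm B^\top$. Here $\bm A$ is the unit lower triangular Toeplitz matrix of $\theta$, and the $n\times q$ matrix $\bm B$ accounts for the presample noise. Since $S_C=\|\bm A^{-1}\xx\|^2$ and $\det\TT\ge1$,
\[
\xx^\top\TT^{-1}\xx\le S_C\le S_W,\qquad
\xx^\top\TT^{-1}\xx\le S_E\le(\det\TT)^{1/n}S_W .
\]
Factoring $\theta$ gives $\|\bm A^{-1}\|\le n^q$ and $\|\bm B\|\le2^q$. Thus $\det\TT\le(1+(2n)^{2q})^q$, which proves the upper bound.

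For the lower bound, let $\Pi$ be the polynomial of Lemma~\ref{lem:fir}(ii) for $\theta(\rho z)$, and let $X$ now denote the polynomial of the padded series. Because of the padding, $\Pi(z)\Pi(1/z)X(z)$ is a polynomial of degree less than $n$. Its coefficient vector $\bm a$ satisfies $\bm a^\top\xx=\|\Pi X\|^2$ and
\[
\bm a^\top\TT\bm a=\int|\Pi|^4|X|^2|\theta|^2\le e^{2\eps}\|\Pi X\|^2 .
\]
By the Cauchy--Schwarz inequality,
\[
\xx^\top\TT^{-1}\xx\ge\frac{(\bm a^\top\xx)^2}{\bm a^\top\TT\bm a}
\ge e^{-2\eps}\|\Pi X\|^2\ge e^{-3\eps}\inf S_W.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
Take the series of Lemma~\ref{lem:gap}, and let $\eps=\eps_0/20$. Pad the series with zeros on both sides to length $n=2^{C\lceil\sqrt{m\log m}\rceil}$. This does not change $S_W$. For a large integer constant $C=C(\gamma)$, Lemma~\ref{lem:pad} applies, its upper factor is at most $1+\eps$, and $n^{-\gamma}\le\eps$.

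For each of the three criteria, a satisfiable instance then gives $\inf S\le(1+\eps)S_0$. An unsatisfiable one gives
\[
\inf S\ge e^{-3\eps}(1+\eps_0)S_0>(1+n^{-\gamma})(1+\eps)S_0 .
\]
We have $m=\Theta(\log^2n/\log\log n)$, so $q$ and all bit lengths are $(\log n)^{\OO(1)}$. The reduction takes time $2^{o(m)}$. An algorithm with running time $n^{o(\log n/\log\log n)}$ would thus decide 1-in-3-SAT in time $2^{o(m)}$. By Section~\ref{sec:eth}, this contradicts ETH.
\end{proof}

\end{document}
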